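\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Bd}{\mathcal{B}_d}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{center}
{\Large\bf Band Matrix Models for Finite-Range\\[4pt] Coulomb Gases on the Line}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In a finite-range Coulomb gas (FRCG), each of $N$ ordered levels repels only the $d$ nearest levels on either side. Pandey, Kumar and Puri asked which matrix ensembles have this eigenvalue law, and whether it arises from a matrix Brownian motion with banded noise. We answer both questions for the gas on the line, using Hermitian matrices of bandwidth $d$. A Weyl integration formula for band matrices gives ensembles with exactly the FRCG law, for $\beta=1,2,4$ and every confining potential. We then add an isospectral Toda drift of strength $\kappa$ to the Langevin equation with banded noise. For quadratically confining potentials with bounded second derivative, the eigenvalues and their spacings follow the finite-range Dyson motion. The error, averaged over labels and over a bounded time interval, is $O(d^{5/2}N\kappa^{-1/3})$. If the potential is also uniformly convex, the same bound holds in equilibrium. Thus $\kappa\gg N^3$ suffices at fixed $d$. For Dyson's noise restricted to the band, a large constant multiple of $N^3$ does not reproduce the spacing dynamics, and no drift reproduces the motion exactly when $d\le N-2$.
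\end{abstract}

\section{Introduction}
\label{s1}

Random matrices supply the standard statistical description of complex spectra, from nuclear resonances to quantum chaos and mesoscopic transport \cite{mehta}. Much of their usefulness rests on the fact that the eigenvalues of the classical ensembles form a gas with logarithmic repulsion. Dyson gave this fact a dynamical meaning \cite{dyson}. When the entries of a Hermitian matrix perform Brownian motion, its eigenvalues perform the Brownian motion of the gas.

Many systems have level statistics between the Poisson and the classical ones. One model for them retains the repulsion only between levels whose labels differ by at most $d$. It goes back to Pandey (see \cite{pkpI}), and was studied by Bogomolny, Gerland and Schmit \cite{bgs} and by Jain and Khare \cite{jk}. The case $d=1$ gives semi-Poisson statistics. Pandey, Kumar and Puri developed the model under the name \emph{finite-range Coulomb gas} (FRCG), and compared it numerically with kicked rotors and band matrices \cite{pkp17,pkpI,pkpII}. Their first paper introduced it through a Brownian matrix process. Their fuller account treats it as a model of eigenvalues alone, and leaves two questions open \cite[Sec.~3, remark 5]{pkpI}. Which matrix ensembles have the FRCG as their joint probability density (jpd) of eigenvalues? Does the gas come from a matrix evolution with banded noise?

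One can of course conjugate a sample of the gas by a random unitary matrix, or declare the noise to be banded in the instantaneous eigenbasis. Both constructions insert the answer by hand. In a fixed basis there is a real obstacle. The band refers to the order of the basis vectors, whereas the range refers to the order of the eigenvalues. For an ordinary band matrix these orders are unrelated, and at fixed bandwidth the local statistics are Poisson \cite{bh}.

In this paper we show that the FRCG appears, with range equal to the bandwidth, once the two orders are made to agree. This can be done in two ways. The first is to condition on the eigenvectors. We prove a Weyl integration formula for real, complex and quaternion band matrices. Its Jacobian is the truncated Vandermonde product of the FRCG, multiplied by just $2d$ minors of the eigenvector matrix. It gives exact matrix ensembles for every $N$, $d$ and confining potential.

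The second way is dynamical, and makes no reference to eigenvalues or eigenvectors. We add to the banded Langevin equation $\kappa$ times the Toda vector field, which is quadratic in the entries and preserves both the band and the spectrum. For quadratically confining potentials with bounded second derivative, the eigenvalues then follow the finite-range Dyson motion as $\kappa\to\infty$. If the potential is also uniformly convex, their equilibrium approaches the FRCG. The estimates are uniform in $N$, and resolve individual spacings on average over the labels. At fixed $d$ they require only $\kappa\gg N^3$, and for the spacing dynamics this cannot be weakened to $\kappa\ge CN^3$.

The sections are arranged in the following way. In Sec.~\ref{s2}, we define the gas and the matrix models. The results are stated in Sec.~\ref{s3}. In Sec.~\ref{s4}, we derive the jpd for band ensembles. In Sec.~\ref{s5}, we prove that the Toda drift orders the eigenvectors in spite of the noise. Sec.~\ref{s6} compares the eigenvalues with the gas, and Sec.~\ref{s7} shows that a strong drift is needed. Sec.~\ref{s8} contains a summary and a comparison with earlier work.

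\section{Finite-Range Coulomb Gases and Band Matrices}
\label{s2}

Fix $1\le d\le N-1$. A prime on a sum or product restricts it to the pairs $i<j$ with $j-i\le d$. There are $N_d=Nd-d(d+1)/2$ such pairs.

\subsection{The Gas and Its Brownian Motion}

Given exponents $J_{ij}=J_{ji}>0$ and a measurable potential $V$, consider the jpd
\begin{equation}\label{gas}
p(x)=\frac1Z\,{\prod}'(x_j-x_i)^{J_{ij}}\exp\Big(-\sum_jV(x_j)\Big),\qquad x_1<\dots<x_N .
\end{equation}
We call $V$ confining if $0<Z<\infty$. The FRCG of \cite[Eq.~(19)]{pkpI} is the case $J_{ij}\equiv\beta$, with a factor $\beta$ absorbed into $V$. The fractional ranges of \cite{pkpII} correspond to reducing the outermost exponents.

For the dynamical results we assume that $V\in C^2$ and that, for some $K\ge1$ and all $y\in\mathbb R$,
\begin{equation}\label{ass}
|V'(0)|+|V''(y)|\le K,\qquad yV'(y)\ge y^2/K-K,\qquad 1/K\le J_{ij}\le K .
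\end{equation}
Unless stated otherwise, $C$ and $c$ denote positive constants depending only on $K$.

Let $B_{11},\dots,B_{NN}$ be independent Brownian motions of variance $2t$. The \emph{finite-range Dyson motion} is the process in the chamber $x_1\le\dots\le x_N$ with
\begin{equation}\label{dbm}
\dd x_i=\dd B_{ii}-V'(x_i)\,\dd t+\sum_{0<|k-i|\le d}\frac{J_{ik}}{x_i-x_k}\,\dd t+\dd\zeta_{i-1}-\dd\zeta_i .
\end{equation}
Here $\zeta_0=\zeta_N=0$, and $\zeta_m$ is a continuous nondecreasing reflection term that can grow only when $x_m=x_{m+1}$. We will not need to know whether these terms vanish.

The singular part of the drift is minus the subdifferential of a convex function. By \cite{cepa,cl}, Eq.~\eqref{dbm} therefore has a unique strong solution. It spends zero time on the boundary, and its singular drift is locally integrable in time. It is also the limit of the diffusions obtained by Moreau--Yosida regularization. Their Gibbs densities converge to $p$ in $L^1$, so $p$ is invariant.

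\subsection{Band Ensembles}

Let $\F=\mathbb R,\mathbb C,\mathbb H$, of real dimension $\beta=1,2,4$. We write $\Bd$ for the Hermitian $N\times N$ matrices over $\F$ with $H_{ij}=0$ for $|i-j|>d$, and put $\dd H=\prod_i\dd H_{ii}\prod'\dd H_{ji}$. The \emph{band ensemble} is the measure $e^{-\Tr V(H)}\dd H$ on $\Bd$. For quadratic $V$ its entries are independent Gaussians.

We use the inner product $\langle X,Y\rangle=\operatorname{Re}\Tr X^*Y$ and its norm $\|\cdot\|$. The orthogonal projection of Hermitian matrices onto $\Bd$ is $\Pi$, and $\Pi^\perp=1-\Pi$. The off-diagonal part of $H$ is $H^\circ$. The eigenvalues of $H$ are $\lambda_1\le\dots\le\lambda_N$, with unit eigenvectors $v_i$ and projections $P_i=v_iv_i^*$.

Suppose that the spectrum is simple, and let $Q$ be the unitary matrix with rows $v_i^*$, so that $H=Q^*\diag(\lambda)Q$. Let $\tau_k$ be the absolute determinant (the product of the singular values) of the leading $k\times k$ block of $Q$. If all $\tau_k>0$, Gaussian elimination shows that there is exactly one choice of eigenvector phases for which
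\begin{equation}\label{lu}
Q=LR^{-1},
\end{equation}
with $L$ unit lower triangular and $R$ upper triangular with positive diagonal. We define
\begin{equation}\label{lw}
\ell=(L_{ji})_{0<j-i\le d}\in\F^{N_d},\qquad w=\prod_{k=1}^d(\tau_k\tau_{N-k})^\beta .
\end{equation}
The entries of $\ell$ are mixing amplitudes. Near a diagonal matrix with increasing entries, $L_{ji}$ equals $H_{ji}/(\lambda_j-\lambda_i)$ to first order.

\subsection{Brownian Motion Model for Band Matrices}

Let $B$ be a Brownian motion in $\Bd$ with independent entries on and above the diagonal. Its diagonal is as in Eq.~\eqref{dbm}. For $0<j-i\le d$, the entry $B_{ij}$ has $\beta$ independent real components of variance $J_{ij}t/\beta$. For $J\equiv\beta$ this is Dyson's noise with the entries outside the band deleted.

Let $H_-$ and $H_+$ be the strictly lower and upper triangular parts of $H$. The Toda vector field $T(H)=[H_--H_+,H]$ is Hermitian, with entries
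\begin{align}
T_{ii}&=2\sum_{k<i}|H_{ik}|^2-2\sum_{k>i}|H_{ik}|^2,\label{t1}\\
T_{ij}&=(H_{ii}-H_{jj})H_{ij}+2\sum_{k<i}H_{ik}H_{kj}-2\sum_{k>j}H_{ik}H_{kj},\qquad i<j.\label{t2}
\end{align}
It maps $\Bd$ to itself, and $\langle X,T(H)\rangle=0$ whenever the Hermitian matrix $X$ commutes with $H$. Our model is
\begin{equation}\label{sde}
\dd H=\kappa\,T(H)\,\dd t-\Pi V'(H)\,\dd t+\dd B .
\end{equation}
For example, take $\F=\mathbb R$, $d=1$ and $V(y)=y^2/2$. With $a_j=H_{jj}$ and $b_j=H_{j,j+1}$, it reads
\[
\dd a_j=\big[2\kappa(b_{j-1}^2-b_j^2)-a_j\big]\dd t+\dd B_{jj},\qquad
\dd b_j=\big[\kappa(a_j-a_{j+1})-1\big]b_j\,\dd t+\dd B_{j,j+1}.
\]

Expanding in the eigenbases of two Hermitian matrices $X$ and $Y$ gives $\|V'(X)-V'(Y)\|\le K\|X-Y\|$. Hence the drift is locally Lipschitz. Comparing $H$ with $0$ and with its diagonal part, we also get
\begin{equation}\label{lip}
\|V'(H)\|\le K\|H\|+K\sqrt N,\qquad \|\Pi^\perp V'(H)\|\le\|V'(H)^\circ\|\le K\|H^\circ\| .
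\end{equation}
The Toda term drops out of the energy balance,
\begin{equation}\label{energy}
\tfrac12\,\dd\|H\|^2=\Big(N+{\sum}'J_{ij}-\sum_i\lambda_iV'(\lambda_i)\Big)\dd t+\langle H,\dd B\rangle .
\end{equation}
Thus $\|H\|^2$ is a Lyapunov function. As the noise is nondegenerate on $\Bd$, the process does not explode and has a unique invariant law \cite{khas}. If $H$ is stationary, or if $\E\|H(0)\|^2\le KN$, then
\begin{equation}\label{mom}
\E\|H(t)\|^2+\E\|V'(H(t))\|^2\le CdN\qquad\text{for all }t\ge0 .
\end{equation}
By Girsanov's theorem and localization, $H(t)$ has a density for $t>0$. In particular, its spectrum is almost surely simple.

\section{Band Matrix Models for the Gas}
\label{s3}

We begin with the static ensembles.

\begin{theorem}\label{thm1}
Let $\beta\in\{1,2,4\}$, $J\equiv\beta$, and let $V$ be confining.

(a) The map $H\mapsto(\lambda,\ell)$ is a diffeomorphism from an open subset of $\Bd$ of full measure onto $\{\lambda_1<\dots<\lambda_N\}\times\F^{N_d}$, and
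\begin{equation}\label{weyl}
\dd H=w\;{\prod}'(\lambda_j-\lambda_i)^\beta\;\dd\lambda\,\dd\ell .
\end{equation}

(b) For every probability density $\varphi$ on $\F^{N_d}$, the function
\begin{equation}\label{ens}
Z^{-1}\,\varphi(\ell)\,w^{-1}\,e^{-\Tr V(H)}
\end{equation}
is a probability density on $\Bd$. Under it the eigenvalues are independent of $\ell$ and have exactly the jpd $p$.

(c) Let $0<\alpha\le1/(4d)$, and let $E_\alpha$ be the set where all entries of $\ell$ have modulus at most $\alpha$. On $E_\alpha$ we have $|v_j(j)|\ge1-6\sqrt d\,\alpha$ for every $j$. The band ensemble, restricted to $E_\alpha$ and normalized, has an eigenvalue jpd $p_\alpha$ with
\[
e^{-16\beta d^3\alpha^2}\,p\le p_\alpha\le e^{16\beta d^3\alpha^2}\,p .
\]
\end{theorem}

To compare two ordered configurations on both the global and the local scale, we set $\omega(q)=\min\{1,(q-1)^2\}$ and
\[
\mathcal D(\lambda,x)=\frac1N\sum_{j=1}^N(\lambda_j-x_j)^2+\frac1N\sum_{j=1}^{N-1}\omega\Big(\frac{\lambda_{j+1}-\lambda_j}{x_{j+1}-x_j}\Big).
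\]
The second sum measures the \emph{relative} error of each spacing, so no unfolding is needed.

\begin{theorem}\label{thm2}
Assume Eq.~\eqref{ass}, let $\kappa\ge1$, and put $\eta=d^{5/2}N\kappa^{-1/3}$. Let $H$ solve Eq.~\eqref{sde}, and drive Eq.~\eqref{dbm} by the diagonal of the same noise. The constant $C$ below does not depend on $N$, $d$ or $\kappa$.

(a) Suppose that $H(0)$ is independent of the noise, $\E\|H(0)\|^2\le KN$, and $x(0)=\lambda(0)$. Then, for all $s\ge0$,
\[
\int_s^{s+1}\E\,\mathcal D(\lambda(t),x(t))\,\dd t\le Ce^{Cs}\eta .
\]

(b) If also $V''\ge1/K$, the factor $e^{Cs}$ can be omitted. Moreover, if $H$ is stationary, there is a solution $x$ of Eq.~\eqref{dbm} such that the pair $(H,x)$ is stationary, $x(t)$ has the jpd $p$, and
\[
\E\,\mathcal D(\lambda(t),x(t))\le C\eta\qquad\text{for every }t .
\]
\end{theorem}

The last result shows that a limit is unavoidable in Theorem~\ref{thm2}, and that the scale $N^3$ is not an artifact of the proof.

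\begin{theorem}\label{thm3}
Assume Eq.~\eqref{ass} with $J\equiv\beta$.

(a) Let $d\le N-2$. No continuous semimartingale in $\Bd$ with martingale part $B$ has an eigenvalue process with the law of a solution of Eq.~\eqref{dbm}.

(b) Fix $d$, and let $\kappa=gN^3$ for a constant $g\ge g_0(d,K)$. Let $H$ be stationary, let $x$ be stationary with law $p$, and let $j$ be an independent uniform label in $\{1,\dots,N-1\}$. Put
\[
S_N(t)=N(\lambda_{j+1}-\lambda_j)(t/N^2),\qquad \widetilde S_N(t)=N(x_{j+1}-x_j)(t/N^2).
\]
Then there are $t>0$ and a bounded Lipschitz function $f$ such that
\[
\liminf_{N\to\infty}\Big[\E f\big(\widetilde S_N(t)-\widetilde S_N(0)\big)-\E f\big(S_N(t)-S_N(0)\big)\Big]>0 .
\]
\end{theorem}

Several comments may help in reading these statements.

\smallskip\noindent
1) The classical theory is the case $d=N-1$, $J\equiv\beta$. There $w$ depends on $\ell$ alone, and the choice $\varphi\propto w$ in Eq.~\eqref{ens} gives the invariant ensembles. The eigenvalues of Eq.~\eqref{sde} then perform Dyson's motion for every $\kappa$.

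\smallskip\noindent
2) The error in Theorem~\ref{thm1}(c) is independent of $N$, although it concerns the joint density of all $N$ levels. An expansion about diagonal matrices would suggest an error exponential in $N$. The contributions from the interior of the matrix cancel exactly.

\smallskip\noindent
3) For $J\equiv\beta$ and $\kappa=0$, the equilibrium of Eq.~\eqref{sde} is the band ensemble. The added drift moves no eigenvalue. It acts only by choosing the basis in which the noise is felt.

\smallskip\noindent
4) In Theorem~\ref{thm2}, the variance profile of the noise becomes the profile of repulsion exponents. Real matrices therefore suffice for every positive exponent and for fractional ranges larger than zero.

\smallskip\noindent
5) In the setting of Theorem~\ref{thm2}(b), suppose $\eta\to0$. By Markov's inequality, all but $o(N)$ spacings of the matrix and the gas agree up to a factor $1+o(1)$, with probability tending to one. If $N\eta\to0$, all of them do.

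\section{Joint Probability Density: Band Ensembles with Arbitrary $d$}
\label{s4}

In this section we prove Theorem~\ref{thm1}. The change of variables in the first step is that of \cite{lst,mt}.

\subsection{Triangular Coordinates}

Let $\mathcal O$ be the open set of Hermitian matrices, banded or not, with simple spectrum and all $\tau_k>0$. Any unit lower triangular $L$ has a unique Gram--Schmidt factorization $L=QR$. Hence $H\mapsto(\lambda,L)$ is a diffeomorphism from $\mathcal O$ onto the product of the open chamber and the unit lower triangular matrices. Write $r_i=R_{ii}$. The leading blocks of Eq.~\eqref{lu} give
\begin{equation}\label{tau}
\tau_k=(r_1\cdots r_k)^{-1}\le1,\qquad \tau_N=1 .
\end{equation}

Put $Y=L^{-1}\diag(\lambda)L$. This is a lower triangular matrix with diagonal $\lambda$, and
\begin{equation}\label{conj}
H=RYR^{-1}.
\end{equation}
The relation $\diag(\lambda)L=LY$ reads
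\begin{equation}\label{rec}
(\lambda_j-\lambda_i)L_{ji}=Y_{ji}+\sum_{i<k<j}L_{jk}Y_{ki},\qquad i<j .
\end{equation}
For fixed $\lambda$, it can be solved for either $L$ or $Y$ by induction on $j-i$. Thus $L\mapsto Y$ is a diffeomorphism with Jacobian $\prod_{i<j}(\lambda_j-\lambda_i)^\beta$. In the same way, $\ell$ is mapped diffeomorphically to $(Y_{ji})_{0<j-i\le d}$, with Jacobian $\prod'(\lambda_j-\lambda_i)^\beta$.

Let $\mathcal H_d$ be the space of matrices that vanish below the $d$th subdiagonal. It is stable under left and right multiplication by upper triangular matrices. By Eq.~\eqref{conj}, $H\in\Bd$ if and only if $Y\in\mathcal H_d$. So $(\lambda,\ell)$ are global coordinates on $\mathcal O\cap\Bd$, with the stated range.

This set has full measure in $\Bd$. To see it, fix $k$. For each set $I$ of $k$ labels, take the determinant, as a real linear map, of the leading $k\times k$ block of $\sum_{i\in I}P_i$. Since $P_i=\prod_{j\ne i}(H-\lambda_j)/(\lambda_i-\lambda_j)$, the product of these determinants over $I$ is rational in $(H,\lambda)$ and symmetric in $\lambda$. It is therefore a rational function of $H$, and it vanishes if $\tau_k=0$. It does not vanish at a real tridiagonal matrix with nonzero off-diagonal entries. Indeed, there $v_i(m)=v_i(1)\pi_{m-1}(\lambda_i)$ with $v_i(1)\ne0$ and polynomials $\pi_{m-1}$ of degree $m-1$, so the minors involved are nonzero multiples of Vandermonde determinants.

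\subsection{The Jacobian}

For $n\ge0$, consider the map $X\mapsto RXR^{-1}$ on matrices modulo $\mathcal H_n$. It multiplies $X_{ji}$ by $r_j/r_i$ and adds multiples of entries farther below the diagonal. Its determinant is therefore
\[
W_n=\prod_{j-i>n}(r_j/r_i)^\beta .
\]

We first treat full matrices. Differentiating $L=QR$ gives
\[
Q^*\dd Q\equiv R\,(L^{-1}\dd L)\,R^{-1}\pmod{\mathcal H_0},
\]
and $\dd L\mapsto L^{-1}\dd L$ has determinant one. Write a unitary matrix as $Q(L)D$, with $D$ diagonal and unitary. In these coordinates Haar measure is proportional to $W_0\,\dd L\,\dd D$. The same holds in the coordinates $DQ(L)$, because $DQ(L)=Q(DLD^{-1})D$ and conjugation by $D$ preserves $\dd L$ and all $r_i$.

The classical Weyl formula now shows that Lebesgue measure on $\mathcal O$ is proportional to $W_0\prod_{i<j}(\lambda_j-\lambda_i)^\beta\dd\lambda\,\dd L=W_0\,\dd Y$. The constant is one, as is seen from Eq.~\eqref{conj} at $L=1$. By continuity, $Y\mapsto H$ has Jacobian $W_0$ at every point.

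Now let $H$ be banded. The differential of $Y\mapsto H$ maps band directions to band directions. Moreover,
\[
\dd H=R\,\dd Y\,R^{-1}+[\dd R\,R^{-1},H],
\]
and the commutator lies in $\mathcal H_d$. The map induced on the entries outside the band thus has determinant $W_d$. The Jacobian within the band is the quotient
\begin{equation}\label{tel}
\frac{W_0}{W_d}=\prod_{k=1}^d\prod_{i=1}^{N-k}\Big(\frac{r_{i+k}}{r_i}\Big)^\beta
=\prod_{k=1}^d\Big(\frac{r_{N-k+1}\cdots r_N}{r_1\cdots r_k}\Big)^\beta=w,
\end{equation}
where the last step uses Eq.~\eqref{tau}. Together with the Jacobian of Eq.~\eqref{rec}, this proves part (a). Part (b) follows by substituting Eq.~\eqref{weyl}.

\subsection{A Bound Independent of $N$}

Let $H\in E_\alpha$, and put $y_{ji}=|Y_{ji}|/(\lambda_j-\lambda_i)$. Because the eigenvalues are ordered, Eq.~\eqref{rec} gives $y_{ji}\le\alpha+\alpha\sum_{i<k<j}y_{ki}$ for $j-i\le d$. By induction, $y_{ji}\le2\alpha$.

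Let $G$ have entries $2\alpha$ on the first $d$ subdiagonals and zero elsewhere. Eq.~\eqref{rec} and the relation $L^{-1}\diag(\lambda)=YL^{-1}$ give the entrywise inequalities
\[
|L|\le1+|L|\,G,\qquad |L^{-1}|\le1+G\,|L^{-1}| ,
\]
where $1$ is the identity matrix. Both $|L|$ and $|L^{-1}|$ are therefore bounded entrywise by $(1-G)^{-1}$. The operator norm of $G$ is at most $2d\alpha\le1/2$, and its rows and columns have length at most $2\sqrt d\,\alpha$. So the columns of $L-1$ and the rows of $L^{-1}-1$ have length at most $4\sqrt d\,\alpha$.

From $R=Q^*L$ and $R^{-1}=L^{-1}Q$ we obtain
\[
\max(r_i,1/r_i)\le(1+16d\alpha^2)^{1/2}\le e^{8d\alpha^2}.
\]
The telescoped product in Eq.~\eqref{tel} contains $d(d+1)\le2d^2$ such factors. With Eq.~\eqref{tau}, this gives $e^{-16\beta d^3\alpha^2}\le w\le1$. The range of $\ell$ on $E_\alpha$ does not depend on $\lambda$, so integrating Eq.~\eqref{weyl} over $\ell$ proves the bounds on $p_\alpha$. Finally, $r_j=(Q^*L)_{jj}$ gives
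\[
|v_j(j)|\ge r_j-4\sqrt d\,\alpha\ge1-6\sqrt d\,\alpha .
\]
This completes the proof of Theorem~\ref{thm1}. \qed

\section{Ordering of Eigenvectors for Large $\kappa$}
\label{s5}

We measure the disagreement between the order of the sites and the order of the levels by
\[
\theta_i=1-|v_i(i)|^2,\qquad \Theta=\sum_i\theta_i .
\]
Throughout this section Eq.~\eqref{ass} holds, $\kappa\ge1$, and $H$ is a solution of Eq.~\eqref{sde} satisfying Eq.~\eqref{mom}. Fix $s\ge0$, and write
\[
\overline X=\int_s^{s+1}\E X(t)\,\dd t,\qquad \delta=\kappa^{-1/3},\qquad \epsilon=\sqrt d\,N\delta .
\]

\begin{proposition}\label{sort}
We have $\overline\Theta\le CdN\epsilon$ and $\overline{\|H^\circ\|^2}\le CN\epsilon$.
\end{proposition}

Every diagonal matrix is a fixed point of the Toda flow, in whatever order its entries stand. Small off-diagonal entries are therefore not enough. We must also use the noise to show that wrongly ordered states are left quickly.

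\subsection{Off-Diagonal Entries}

Put $M=H/\delta$ and $a_i=M_{ii}$. In the time variable $t/\delta^2$, the noise of $M$ has the law of $B$, and its drift is $T(M)-F$ with $F=\delta\,\Pi V'(H)$. Let $\mathcal L$ be its generator. Our test functions will satisfy $|f(M)|\le1+2\sqrt N\|M\|$, with $\nabla f$ of at most linear growth and $\mathcal Lf$ of at most quadratic growth. For these, It\^o's formula and Eq.~\eqref{mom} give
\begin{equation}\label{bal}
|\overline{\mathcal Lf}|=\delta^2\,\big|\E f(H(s+1)/\delta)-\E f(H(s)/\delta)\big|\le C\epsilon .
\end{equation}
Eq.~\eqref{mom} also gives $\sqrt N\;\overline{\|F\|}\le C\epsilon$.

Take $f=a_1+\dots+a_m$. By Eq.~\eqref{t1},
\[
\mathcal Lf=-2\sum_{i\le m<k}|M_{ik}|^2-\sum_{i\le m}F_{ii}.
\]
Using Eq.~\eqref{bal} for $m=i-1$ and $m=i$, we find
\begin{equation}\label{rho}
\overline{\rho_i}\le C\epsilon,\qquad\text{where }\ \rho_i=\sum_{k\ne i}|M_{ik}|^2 .
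\end{equation}
Since $\|H^\circ\|^2=\delta^2\sum_i\rho_i$, the second bound of the proposition follows. For the first we may assume $\epsilon\le1$, because $\Theta\le N$.

\subsection{Local Order of the Diagonal}

Fix a pair with $0<j-i\le d$, and write $A=a_j-a_i$, $h=M_{ij}$, $z=|h|^2$ and $J=J_{ij}$. By Eqs.~\eqref{t1} and \eqref{t2}, the drifts of $A$ and $h$ have the form $\phi_1$ and $-Ah+\phi_2$, where
\begin{equation}\label{phi}
|\phi_1|+|\phi_2|\le3(\rho_i+\rho_j+\|F\|),\qquad\text{so that}\qquad \overline{|\phi_1|+|\phi_2|+z}\le C\epsilon .
\end{equation}
On the outermost diagonal, $j=i+d$, the two sums in Eq.~\eqref{t2} vanish and $\phi_2=-F_{ij}$.

Let $\psi(h)=z/(1+z)$, and let $\chi\ge0$ be smooth with $\chi(A)\le1+|A|$ and $|\chi'|+|\chi''|\le C$. The noises of $A$ and $h$ are independent, so
\[
\mathcal L(\chi\psi)=\psi\,(\phi_1\chi'+2\chi'')+\chi\Big[(-Ah+\phi_2)\cdot\nabla\psi+\frac J{2\beta}\Delta\psi\Big].
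\]
Here $\psi\le\min(1,z)$, $|\nabla\psi|\le1$, and
\[
h\cdot\nabla\psi=\frac{2z}{(1+z)^2},\qquad \frac{\Delta\psi}{2\beta}\ge\frac{1-4z}{(1+z)^2}.
\]
Eqs.~\eqref{bal} and \eqref{phi} therefore give
\begin{equation}\label{key}
\overline{\chi(A)\,\frac{J-(4J+2A)z}{(1+z)^2}}\le C\epsilon+\overline{\chi(A)\,|\phi_2|}.
\end{equation}

We use this inequality twice. First choose $0\le\chi\le1$, equal to $1$ for $A\le1$ and to $0$ for $A\ge2$. On the support of $\chi$ the fraction is at least $J-Cz$. Hence, for every pair in the band,
\begin{equation}\label{small}
\overline{\mathbf 1\{a_j-a_i\le1\}}\le C\epsilon .
\end{equation}

This does not yet exclude a few very large descents, which could change the ranks of all the diagonal entries. To control them, take $j=i+d$ and write $A_-=\max(-A,0)$. Choose $\chi$ vanishing for $A\ge-4K$, with $A_--4K-1\le\chi\le A_-$. On its support the fraction in Eq.~\eqref{key} is at least $(J+A_-z)/(1+z)^2$, which is positive. If $z\le A_-$, this is at least
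\[
\frac{J+z^2}{(1+z)^2}\ge\frac J{1+J}.
\]
If $z>A_-$, then $\chi\le z$. Combining these cases with Eqs.~\eqref{phi} and \eqref{small}, we obtain
\[
\overline{A_-}\le C\epsilon+C\,\overline{|A|\,|F_{i,i+d}|}.
\]
We sum over $i$ and apply the Cauchy--Schwarz inequality to the last term. We have $\overline{\|M\|^2}\le CdN/\delta^2$, and $\|F^\circ\|\le K\delta^2\|M^\circ\|$ by Eq.~\eqref{lip}. With Eq.~\eqref{rho}, the last terms add up to at most $C\sqrt{dN}\,\delta\sqrt{N\epsilon}=C\epsilon^{3/2}$. Thus
\begin{equation}\label{desc}
\sum_{i=1}^{N-d}\overline{(a_i-a_{i+d})_+}\le CN\epsilon .
\end{equation}

\subsection{From Local to Global Order}

Proposition~\ref{sort} now follows from Eqs.~\eqref{rho}, \eqref{small}, \eqref{desc} and a deterministic lemma.

\begin{lemma}
Let $M$ be Hermitian with diagonal $a$. Put
\[
n=\#\{j<N:a_{j+1}-a_j<1\},\qquad \Sigma=\sum_{i\le N-d}(a_i-a_{i+d})_+ .
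\]
Then $\Theta\le16\|M^\circ\|^2+4dn+8\Sigma$.
\end{lemma}

\begin{proof}
Call $j<N$ \emph{regular} if $a_{k+1}-a_k\ge1$ for all $1\le k<N$ with $|k-j|<d$. Then $a$ increases on the sites of $[j-d+1,j+d]$. At most $2dn$ labels are not regular. Call $j$ \emph{separating} if
\[
\min_{k>j}a_k-\max_{k\le j}a_k\ge\tfrac12 .
\]
The labels $0$ and $N$ count as separating. For $y\notin\{a_1,\dots,a_N\}$, let $\nu(y)$ be the number of $k$ with $a_{k+d}<y<a_k$. Then $\int\nu=\Sigma$.

Suppose that $j$ is regular, $a_j<y<a_{j+1}$, and $\nu(y)=0$. From any $k\le j$, steps of length $d$ lead into $[j-d+1,j]$, where $a<y$. No such step crosses $y$ downwards, so $a_k<y$. Similarly, $a_k>y$ for all $k>j$. It follows that if $j$ is regular but not separating, then $\nu\ge1$ on a subset of $(a_j,a_{j+1})$ of length at least $1/2$.

Next fix $y$, and let $j<j'$ be successive regular labels whose intervals contain $y$. Steps of length $d$ lead from $j+1$, where $a>y$, into $[j'-d+1,j']$, where $a<y$. One of them is counted by $\nu(y)$, and it starts strictly between $j$ and $j'$. So at most $\nu(y)+1$ regular intervals contain $y$, and this is at most $2\nu(y)$ when $\nu(y)\ge1$. Integrating in $y$, we see that at most $4\Sigma$ regular labels are not separating.

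Hence, for all but $4dn+8\Sigma$ sites $i$, both $i-1$ and $i$ are separating. Let $a^\uparrow$ be the increasing rearrangement of $a$. At such a site $a_i=a_i^\uparrow$, and every other $a_k$ is at distance at least $1/2$ from it. Therefore
\[
\theta_i\le4\sum_k(a_k-a_i^\uparrow)^2|v_i(k)|^2\le8|M^\circ v_i|^2+8\big(\lambda_i(M)-a_i^\uparrow\big)^2 .
\]
The first terms on the right sum to $8\|M^\circ\|^2$. By the Hoffman--Wielandt inequality, the second terms sum to at most the same amount.
\end{proof}

\section{Equivalence of Matrix and Coulomb Gas Dynamics}
\label{s6}

We now prove Theorem~\ref{thm2}.

\subsection{Equation for the Eigenvalues}

For a given $H$ with simple spectrum, let $c_{ik}$ be the mean of $|v_i^*\widetilde Bv_k|^2$ over an independent copy $\widetilde B$ of $B(1)$. We claim that
\begin{equation}\label{eig}
\dd\lambda_i=\langle P_i,\dd B-\Pi V'(H)\,\dd t\rangle+\dd\Gamma_{i-1}-\dd\Gamma_i,
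\end{equation}
where $\Gamma_0=\Gamma_N=0$ and the $\Gamma_m$ are continuous nondecreasing processes with
\begin{equation}\label{gam}
\dd\Gamma_m\ge\sum_{i\le m<k}\frac{c_{ik}}{\lambda_k-\lambda_i}\,\dd t .
\end{equation}

Indeed, $\lambda_1+\dots+\lambda_m$ is a concave Lipschitz function of $H$, smooth wherever the spectrum is simple. Mollify it on $\Bd$, apply It\^o's formula, and remove the mollification. The spectrum is simple for almost every $t$, so the first-order terms converge by dominated convergence. The Toda term disappears because $P_i$ commutes with $H$. The second-order terms are nonincreasing in time and must also converge; call their limit $-\Gamma_m$. Second-order perturbation theory identifies the pointwise limit of their integrands, and Fatou's lemma gives Eq.~\eqref{gam}.

For $0<k-i\le d$, set $\gamma_{ik}=(1-\theta_i-\theta_k)_+$. The single entry $b=\widetilde B_{ik}$ contributes
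\[
v_i(i)^*\,b\,v_k(k)+v_i(k)^*\,b^*\,v_k(i)
\]
to $v_i^*\widetilde Bv_k$. Write $\theta_i=\sin^2\sigma$ and $\theta_k=\sin^2\sigma'$, with $\sigma,\sigma'\in[0,\pi/2]$. The modulus of this contribution is at least $|b|\cos(\sigma+\sigma')$. Since $1-\theta_i-\theta_k=\cos(\sigma+\sigma')\cos(\sigma-\sigma')$ and the entries are independent and centered,
\begin{equation}\label{cik}
c_{ik}\ge J_{ik}\gamma_{ik}^2 .
\end{equation}

\subsection{The Distance to the Gas}

Write $|\lambda-x|^2=\|H\|^2+|x|^2-2\lambda\cdot x$. The drift of $\frac12\|H\|^2$ is given by Eq.~\eqref{energy}. By Eq.~\eqref{dbm}, the drift of $\frac12|x|^2$ is the same expression with $x$ in place of $\lambda$.

For the cross term, put $q_{ik}=(\lambda_k-\lambda_i)/(x_k-x_i)$. Summation by parts and Eqs.~\eqref{gam}, \eqref{cik} give
\[
\sum_ix_i(\dd\Gamma_{i-1}-\dd\Gamma_i)=\sum_m(x_{m+1}-x_m)\,\dd\Gamma_m\ge{\sum}'J_{ik}\frac{\gamma_{ik}^2}{q_{ik}}\,\dd t .
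\]
The repulsion in Eq.~\eqref{dbm} contributes $\sum'J_{ik}q_{ik}\,\dd t$ to $\lambda\cdot\dd x$, and the reflection contributes $\sum_m(\lambda_{m+1}-\lambda_m)\dd\zeta_m\ge0$. The covariation of $\lambda_i$ and $x_i$ is $2(1-\theta_i)\,\dd t$. Altogether, up to a martingale,
\begin{align}
\tfrac12\,\dd|\lambda-x|^2\le\Big[\,&2\Theta-{\sum}'J_{ik}\Big(\frac{\gamma_{ik}^2}{q_{ik}}+q_{ik}-2\Big)\notag\\
&-\sum_i(\lambda_i-x_i)\big(V'(\lambda_i)-V'(x_i)\big)-\Big\langle\sum_ix_iP_i,\Pi^\perp V'(H)\Big\rangle\Big]\dd t .\label{dist}
\end{align}
The martingale is square integrable, since $H$ and $x$ have bounded second moments.

In the last term we may subtract $H=\sum_i\lambda_iP_i$ from the first argument, because $H$ is banded. By Eq.~\eqref{lip}, that term is at most $K|\lambda-x|\,\|H^\circ\|$ in modulus.

For $q>0$ and $0\le\gamma\le1$ we have
\[
\frac{\gamma^2}q+q-2=\frac{(q-\gamma)^2}q-2(1-\gamma)\ge\frac14\,\omega(q)-\frac52(1-\gamma).
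\]
For $q\le2$ this follows from $(q-1)^2\le2(q-\gamma)^2+2(1-\gamma)$, and for $q>2$ from $(q-\gamma)^2/q\ge1/2$. Also $\sum'(1-\gamma_{ik})\le2d\,\Theta$. Now define
\[
U=\E|\lambda-x|^2,\qquad \Omega=\E\sum_j\omega(q_{j,j+1}),\qquad \mathcal E=\E\big[d\,\Theta+\|H^\circ\|^2\big].
\]
Then $U+\Omega=N\,\E\mathcal D$, and Eq.~\eqref{dist} gives, for $t_1<t_2$,
\begin{equation}\label{gron}
U(t_2)-U(t_1)\le\int_{t_1}^{t_2}\big(\mu U-c\,\Omega+C\mathcal E\big)\dd t .
\end{equation}
Here $\mu=C$ in general, and $\mu=-1/K$ if $V''\ge1/K$. Proposition~\ref{sort} states that
\[
\int_s^{s+1}\mathcal E\,\dd t\le Cd^2N\epsilon=CN\eta\qquad\text{for every }s\ge0 .
\]
If $U(0)=0$, Gronwall's inequality gives $U(t)\le Ce^{Ct}N\eta$ in general, and $U(t)\le CN\eta$ in the convex case. Eq.~\eqref{gron} on $[s,s+1]$ then bounds the integral of $\Omega$. This proves part (a) and the first claim of part (b).

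\subsection{Equilibrium}

Let $V''\ge1/K$, and realize the stationary process $H$ and its noise on the whole time axis. By convexity, two solutions of Eq.~\eqref{dbm} with the same noise approach each other at rate $e^{-t/K}$. Start a solution at time $t_0$ from an independent sample of $p$, and let $t_0\to-\infty$. The solutions converge in $L^2$, and the limit does not depend on the initial samples.

The limit $x$ solves Eq.~\eqref{dbm}, has law $p$ at each time, and is a shift-covariant function of the past noise. Hence $(H,x)$ is stationary, and $U$, $\Omega$, $\mathcal E$ are constant. Eq.~\eqref{gron} reduces to $U/K+c\,\Omega\le CN\eta$. This completes the proof of Theorem~\ref{thm2}. \qed

\section{Necessity of a Strong Drift}
\label{s7}

We now prove Theorem~\ref{thm3}. For $J\equiv\beta$ and Hermitian $X$, the variance of $\langle X,B(t)\rangle$ is $2t\|\Pi X\|^2$. Any part of $P_j$ outside the band therefore slows the diffusion of $\lambda_j$.

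\subsection{Arbitrary Drift}

Suppose that a process as in part (a) exists. Its spectrum is simple on an open set of times of full measure. There the quadratic variation of $\lambda_j$ grows at rate $2\|\Pi P_j\|^2$, whereas Eq.~\eqref{dbm} requires the rate $2$. So all $P_j$ are banded at almost every time. By continuity, $H^2$ is banded at all times, and
\[
(H^2)_{1,d+2}=\sum_{k=2}^{d+1}H_{1k}H_{k,d+2}=0 .
\]
The real part of this sum has quadratic variation with density $\sum_{k=2}^{d+1}(|H_{1k}|^2+|H_{k,d+2}|^2)$. Thus $H_{12}\equiv0$, which is impossible because its martingale part is $B_{12}$. This proves part (a).

\subsection{Toda Drift with $\kappa=gN^3$}

Constants may now depend on $d$ and $g$. We use the notation of Sec.~\ref{s5}, with $\delta=g^{-1/3}/N$, so that $\epsilon$ is a constant. We first show that
\begin{equation}\label{def}
\varrho:=\liminf_{N\to\infty}\E\|\Pi^\perp(P_{j+1}-P_j)\|^2>0 .
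\end{equation}
Suppose not, and pass to a subsequence along which the expectation tends to zero. We may ignore labels $j$ within a bounded distance of $N$. For fixed $n$, the matrix $\Pi^\perp P_j$ differs by $o(1)$ in probability from $\Pi^\perp(P_j+\dots+P_{j+n-1})/n$, whose norm is at most $n^{-1/2}$. Hence $\Pi^\perp P_j\to0$ in probability.

Let $\mathcal G$ be the event that $\theta_m\le1/2$ for $j\le m\le j+2d$. By Proposition~\ref{sort}, it has probability at least $1/2$ when $g_0$ and $N$ are large. On $\mathcal G$, the convergence of $\Pi^\perp P_j$ gives
\begin{equation}\label{tail}
\sum_{k>j+d}|v_j(k)|^2\to0\quad\text{in probability.}
\end{equation}

We need two tightness statements. First, the entries of $M-\lambda_j/\delta$ in rows $j,\dots,j+2d$ are tight on $\mathcal G$. Off the diagonal this is Eq.~\eqref{rho}. On the diagonal, row $m$ of the eigenvalue equation for $v_m$ gives $|a_m-\lambda_m/\delta|\le\sqrt{2\rho_m}$. Furthermore, $(\lambda_m-\lambda_j)/\delta$ is tight. Indeed, by Eq.~\eqref{mom}, on average all but $CN/y^2$ eigenvalues lie in $[-y,y]$, and the spacings there sum to at most $2y$.

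Second, $1/|M_{m,m+d}|$ is tight on $\mathcal G$ for $j\le m\le j+d$. To prove this, let $A,h$ belong to any fixed pair in the band. Stationarity gives $\E\mathcal Lf=0$ for
\[
f=\chi(A,h)\sqrt{u^2+|h|^2},\qquad 0<u\le1,
\]
where $\chi\ge0$ is smooth, compactly supported, and equal to one on $\{|A|\le y,\ |h|\le1\}$. The Laplacian in $h$ of the square root is at least $(3u)^{-1}\mathbf 1\{|h|\le u\}$. All other terms of $\mathcal Lf$ are bounded by $C_y(1+|\phi_1|+|\phi_2|)$. By Eq.~\eqref{phi},
\[
\mathbb P(|A|\le y,\ |h|\le u)\le C_y\,u .
\]
The second statement follows, since $a_{m+d}-a_m$ is tight on $\mathcal G$.

Row $m+d$ of the eigenvalue equation for $v_j$ reads
\[
M_{m+d,m}\,v_j(m)=-\sum_{m<k\le m+2d}(M-\lambda_j/\delta)_{m+d,k}\,v_j(k).
\]
Start from Eq.~\eqref{tail} and take $m=j+d,j+d-1,\dots,j$ in turn. We find that $v_j(j)\to0$ in probability on $\mathcal G$. This contradicts $\theta_j\le1/2$, and proves Eq.~\eqref{def}.

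Finally, sum Eq.~\eqref{eig} over $i\le m$. Stationarity and Eq.~\eqref{mom} give $\E[\Gamma_m(t)-\Gamma_m(0)]\le CNt$. Hence $S_N(t)-S_N(0)$ is the sum of a remainder of mean modulus at most $Ct$ and a martingale increment of variance
\[
2t\,\E\|\Pi(P_{j+1}-P_j)\|^2\le(4-2\varrho+o(1))\,t .
\]
The same argument applies to Eq.~\eqref{dbm}. It shows that $\widetilde S_N(t)-\widetilde S_N(0)$ is a centered Gaussian of variance $4t$, plus a remainder obeying the same bound.

Let $\xi$ be a centered Gaussian of variance $4$, and choose $y$ with $\E\min(\xi^2,y^2)\ge4-\varrho$. The function $f(u)=\min(u^2/t,y^2)$ has Lipschitz constant $2y/\sqrt t$. For it, the lower limit in part (b) is at least $\varrho-Cy\sqrt t$, which is positive for small $t$. \qed

\section{Summary and Discussion}
\label{s8}

We have shown that the FRCG of range $d$ on the line describes matrices of bandwidth $d$ whose eigenvectors are arranged along the basis in the order of their eigenvalues. For $\beta=1,2,4$ and any confining potential, the Weyl formula turns this into exact ensembles. Under Eq.~\eqref{ass}, a strong Toda drift produces the ordering by itself, and banded noise then generates the finite-range Dyson motion.

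The relation to earlier work is as follows.

\smallskip\noindent
1) The tridiagonal models of Dumitriu and Edelman \cite{de} and the block models of Rider and Valk\'o \cite{rv} have explicit eigenvalue densities, in which all pairs of levels interact. Intermediate statistics have been obtained from dense Lax matrices by Bogomolny, Giraud and Schmit \cite{lax}. To our knowledge, no band model for the FRCG of general range was known.

\smallskip\noindent
2) The coordinates $Y$ in Eq.~\eqref{conj} are due to Leite, Saldanha and Tomei for tridiagonal matrices \cite{lst}, and to Mart\'inez Torres and Tomei in general \cite{mt}. For $d=1$, Eq.~\eqref{weyl} is equivalent to the known tridiagonal Jacobian \cite{de}. Sec.~\ref{s4} adds the Jacobian for every $d$, the bound independent of $N$, and the identification of the gas.

\smallskip\noindent
3) Allez, Bouchaud and Guionnet \cite{abg} tune the repulsion exponent with noise adapted to the current eigenbasis. Holcomb and Paquette \cite{hp} construct tridiagonal processes whose eigenvalues follow Dyson's infinite-range motion. In Eq.~\eqref{sde} the noise is additive and banded in a fixed basis.

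\smallskip\noindent
4) The sorting property of the deterministic Toda flow is classical \cite{moser,dnt}, and Mielke used the flow to diagonalize band matrices \cite{mielke}. In fixed dimension, diffusions pressed onto a stable manifold by a large drift are treated by Katzenberger \cite{katz}. Here the dimension grows and the attraction degenerates at small spacings, which is why Sec.~\ref{s5} is needed. Comparing two systems through a common noise, as in Sec.~\ref{s6}, is an idea used by Funaki and Spohn for interfaces \cite{fs}, and by Bourgade, Erd\H os, Yau and Yin for Dyson's motion \cite{beyy}.

\smallskip
Some questions remain open. We have not treated the circular gas, and the dynamical theorem does not cover quartic potentials. Theorem~\ref{thm3}(b) concerns the law at two times; we have not shown that the equilibrium spacing law differs from that of the gas at $\kappa=gN^3$. At fixed $d$ we expect Poisson statistics for $\kappa\ll N^3$, but have no proof. Finally, the range in our models equals the bandwidth. The results do not address the empirical rule $d=b^2/N$ proposed in \cite{pkp17,pkpII} for ordinary band matrices of width $b$.

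\begin{thebibliography}{99}

\bibitem{mehta} M.L. Mehta, \emph{Random Matrices}, 3rd ed. (Academic Press, 2004).

\bibitem{dyson} F.J. Dyson, J. Math. Phys. \textbf{3}, 1191 (1962).

\bibitem{pkpI} A. Pandey, A. Kumar and S. Puri, \emph{Finite-range Coulomb gas models I: Some analytical results}, arXiv:1905.10524.

\bibitem{bgs} E. Bogomolny, U. Gerland and C. Schmit, Phys. Rev. E \textbf{59}, R1315 (1999); Eur. Phys. J. B \textbf{19}, 121 (2001).

\bibitem{jk} S.R. Jain and A. Khare, Phys. Lett. A \textbf{262}, 35 (1999).

\bibitem{pkp17} A. Pandey, A. Kumar and S. Puri, Phys. Rev. E \textbf{96}, 052211 (2017).

\bibitem{pkpII} A. Kumar, A. Pandey and S. Puri, \emph{Finite-range Coulomb gas models II: Applications to quantum kicked rotors and banded random matrices}, arXiv:1905.10530.

\bibitem{bh} B. Brodie and P.D. Hislop, \emph{The density of states and local eigenvalue statistics for random band matrices of fixed width}, arXiv:2008.13167.

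\bibitem{cepa} E. C\'epa, in \emph{S\'eminaire de Probabilit\'es XXIX}, Lecture Notes in Math. \textbf{1613}, 86 (1995).

\bibitem{cl} E. C\'epa and D. L\'epingle, ESAIM Probab. Stat. \textbf{5}, 203 (2001).

\bibitem{khas} R. Khasminskii, \emph{Stochastic Stability of Differential Equations}, 2nd ed. (Springer, 2012), Chaps. 3 and 4.

\bibitem{lst} R.S. Leite, N.C. Saldanha and C. Tomei, Linear Algebra Appl. \textbf{429}, 387 (2008).

\bibitem{mt} D. Mart\'inez Torres and C. Tomei, \emph{An atlas adapted to the Toda flow}, arXiv:1909.02676.

\bibitem{de} I. Dumitriu and A. Edelman, J. Math. Phys. \textbf{43}, 5830 (2002).

\bibitem{rv} B. Rider and B. Valk\'o, \emph{Solvable families of random block tridiagonal matrices}, arXiv:2412.04579.

\bibitem{lax} E. Bogomolny, O. Giraud and C. Schmit, Phys. Rev. Lett. \textbf{103}, 054103 (2009).

\bibitem{abg} R. Allez, J.-P. Bouchaud and A. Guionnet, Phys. Rev. Lett. \textbf{109}, 094102 (2012).

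\bibitem{hp} D. Holcomb and E. Paquette, \emph{Tridiagonal models for Dyson Brownian motion}, arXiv:1707.02700.

\bibitem{moser} J. Moser, in \emph{Dynamical Systems, Theory and Applications}, Lecture Notes in Phys. \textbf{38}, 467 (1975).

\bibitem{dnt} P. Deift, T. Nanda and C. Tomei, SIAM J. Numer. Anal. \textbf{20}, 1 (1983).

\bibitem{mielke} A. Mielke, Eur. Phys. J. B \textbf{5}, 605 (1998).

\bibitem{katz} G.S. Katzenberger, Ann. Probab. \textbf{19}, 1587 (1991).

\bibitem{fs} T. Funaki and H. Spohn, Commun. Math. Phys. \textbf{185}, 1 (1997).

\bibitem{beyy} P. Bourgade, L. Erd\H os, H.-T. Yau and J. Yin, Commun. Pure Appl. Math. \textbf{69}, 1815 (2016).

\end{thebibliography}

\end{document}
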